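# A Short Proof of the Latent Variable Interpretation in Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each sum node of a sum-product network (SPN) can be read as a latent variable (LV). Peharz, Gens, Pernkopf and Domingos made this precise by augmenting the SPN with its LVs. Their main theorem states that, given the LVs above it, each LV is independent of its non-descendants and is distributed according to either its sum-weights or its twin-weights. We give a short, self-contained proof of this theorem in full generality. We equip each sum with two independent dice and show that the augmented SPN is an expectation over these dice. The theorem follows because the dice of a sum affect only its descendants.

## 1 Introduction

Sum-product networks build distributions from simpler ones by nesting mixtures and products [2]. A single mixture

$$p(\mathbf X)=\sum_{k=1}^K w_k\,p_k(\mathbf X)$$

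has a familiar latent variable (LV): throw a die $Z$ which shows $k$ with probability $w_k$, and draw $\mathbf X$ from $p_Z$. In an SPN, the choices made at higher sums may bypass a lower sum, whose LV must then get its value in some other way. For this purpose, Peharz et al. [1] gave each sum a second weight vector, the *twin-weights*, and combined both vectors in the *augmented SPN*.

Their main result [1, Theorem 1] identifies the two vectors as the conditional distributions of the LV. It underlies their Bayesian network (BN) representation of SPNs and their derivation of the EM algorithm. (Their Theorem 2, on maximization in selective SPNs, is logically separate and is not treated here.) The original proof has four stages:

1. The augmented SPN is shown to be complete and decomposable, so that the marginalization theorem for SPNs [3] applies to it.
2. *Configured* SPNs are defined by deleting nodes from the augmented SPN, and four of their properties are established, using a further lemma from [3].
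3. An induction over paths shows that the relevant configured SPNs contain a given sum or its twin, but not both.
4. An induction over ancestors carries the weight of this node up to the root.

In this paper we replace these stages by one lemma and one use of independence. Every sum receives two dice, loaded with its weights and its twin-weights. The sum shows the first die if it is visited from the root, and the second die otherwise. The lemma says that this experiment yields the augmented SPN. Since the two dice of a sum affect only its descendants, they are independent of everything that happens elsewhere, and the LVs above the sum merely decide which die is shown.

The argument takes place in the original graph and uses no earlier result about SPNs. It covers shared nodes, multivariate and continuous leaves, zero weights and arbitrary twin-weights. For densities, it gives the identities at every point.

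The rest of this section fixes notation and reviews earlier work. Section 2 presents the experiment and the theorem, and Section 3 concludes. All proofs are given in the Appendix.

### 1.1 Background and Notation

We largely follow the notation of [1]. Sets of random variables (RVs) are written $\mathbf X,\mathbf Y,\mathbf Z$, their values $\mathbf x,\mathbf y,\mathbf z$, and $\mathbf{val}(\mathbf X)$ is the set of values of $\mathbf X$. Each RV has a fixed $\sigma$-finite reference measure, which is the counting measure for discrete RVs. A *distribution* is a density of total mass $1$ with respect to the product of these measures, and $0\cdot\infty=0$. RVs missing from the argument of a function are integrated out. We write $\mathbb 1(\cdot)$ for the indicator of a condition.

In a directed acyclic graph, $\mathbf{ch}(\mathsf N)$ and $\mathbf{desc}(\mathsf N)$ denote the children and the descendants of a node $\mathsf N$. Each node counts as its own descendant and ancestor, and the others are called *proper*.

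**Definition 1 (Sum-Product Network).** An SPN $\mathcal S$ over $\mathbf X$ is a finite rooted directed acyclic graph with three kinds of nodes.

- A leaf $\mathsf D$ is a distribution over a non-empty set $\mathbf{sc}(\mathsf D)\subseteq\mathbf X$, its *scope*.
- A product $\mathsf P$ computes $\prod_{\mathsf C\in\mathbf{ch}(\mathsf P)}\mathsf C$.
- A sum $\mathsf T$ with children $\mathsf C_{\mathsf T}^1,\dots,\mathsf C_{\mathsf T}^{K_{\mathsf T}}$ computes $\sum_j w_{\mathsf T,j}\,\mathsf C_{\mathsf T}^j$, where $w_{\mathsf T,j}\ge0$ and $\sum_j w_{\mathsf T,j}=1$.

The scope $\mathbf{sc}(\mathsf N)$ of an inner node is the union of the scopes of its children. The root has scope $\mathbf X$ and computes $\mathcal S(\mathbf x)$.

As in [1], all SPNs are *complete* (the children of a sum have equal scopes) and *decomposable* (the children of a product have pairwise disjoint scopes). In particular, two children of a product have no common descendant, because its scope would lie in both of theirs.

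The letters $\mathsf S,\mathsf T,\mathsf U$ always denote sums, and $\Sigma(\mathsf N)$ is the set of sums in $\mathbf{desc}(\mathsf N)$. Scopes, ancestors and descendants always refer to the original SPN $\mathcal S$.

### 1.2 Related Work

Poon and Domingos [2] proposed reading sums as LVs, and Zhao et al. [4] represented SPNs as bipartite BNs. The augmentation and Theorem 1 below are due to Peharz et al. [1]. Butz et al. [7] build on this theorem to decompile SPNs into BNs. París et al. [8] interpret a sum as an average of conditional distributions in the context given by its ancestors. Zhang et al. [9] obtain a tree-shaped BN from a different augmentation of structured-decomposable circuits.

Top-down sampling in SPNs is standard, and the nodes it visits form an *induced tree* in the sense of Zhao et al. [5]. The work closest to ours is that of Trapp et al. [6, Section 4]. They attach one independent categorical variable to every sum and recover $\mathcal S(\mathbf x)$ by averaging over the resulting induced trees. Their model corresponds to twin-weights that equal the sum-weights, in which case all LVs are independent. Our second die retains independent sources of randomness for arbitrary twin-weights, where the LVs themselves are dependent.

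The idea of deriving conditional independencies by writing variables as functions of independent noise comes from structural equation models [10, Section 1.4]. Our contribution is the proof that results from applying this idea to augmented SPNs.

## 2 Latent Variable Interpretation

With each sum $\mathsf T$ we associate an LV $Z_{\mathsf T}$ with states $1,\dots,K_{\mathsf T}$, and arbitrary twin-weights $\bar w_{\mathsf T,j}\ge0$ with $\sum_j\bar w_{\mathsf T,j}=1$. Let $\mathbf Z$ be the set of all LVs.

### 2.1 Augmented SPNs as Random Experiments

When $\mathsf T$ chooses its $j$-th child, it loses access to the sums in

$$\mathbf{skip}(\mathsf T,j):=\Sigma(\mathsf T)\setminus\big(\{\mathsf T\}\cup\Sigma(\mathsf C_{\mathsf T}^j)\big).$$

Augmentation assigns their LVs by means of the twin-weights.

**Definition 2 (Augmented SPN [1]).** The *twin* of a sum $\mathsf U$ is the node $\bar{\mathsf U}=\sum_i\bar w_{\mathsf U,i}\,\mathbb 1(Z_{\mathsf U}=i)$. The augmented SPN $\mathcal S'$ is obtained by redirecting each sum edge $\mathsf T\to\mathsf C_{\mathsf T}^j$ of $\mathcal S$, with unchanged weight, to a new product. The children of this product are $\mathsf C_{\mathsf T}^j$, the indicator $\mathbb 1(Z_{\mathsf T}=j)$, and the twins $\bar{\mathsf U}$ for $\mathsf U\in\mathbf{skip}(\mathsf T,j)$.

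This is the network built by the procedure AugmentSPN in [1]. That procedure attaches $\bar{\mathsf U}$ to the $j$-th edge of $\mathsf T$ exactly when $\mathsf U$ is a proper descendant of $\mathsf T$ but not a descendant of $\mathsf C_{\mathsf T}^j$.

Let $\mathsf N'$ be the value in $\mathcal S'$ of an original node $\mathsf N$, at the input $(\mathbf x,\mathbf z)$. Definition 2 then reads

$$\mathsf D'=\mathsf D(\mathbf x),\qquad
\mathsf P'=\prod_{\mathsf C\in\mathbf{ch}(\mathsf P)}\mathsf C',\qquad
\mathsf T'=w_{\mathsf T,j}\,(\mathsf C_{\mathsf T}^j)'\prod_{\mathsf U\in\mathbf{skip}(\mathsf T,j)}\bar w_{\mathsf U,z_{\mathsf U}},\tag{1}$$

where $j=z_{\mathsf T}$. We now turn every weight in (1) into the probability of a throw.

**Definition 3 (Run).** Give each sum $\mathsf T$ two *dice*, i.e. RVs $A_{\mathsf T}$ and $B_{\mathsf T}$ with

$$\Pr(A_{\mathsf T}=j)=w_{\mathsf T,j},\qquad \Pr(B_{\mathsf T}=j)=\bar w_{\mathsf T,j},$$

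all dice being mutually independent. The *run* processes all nodes of $\mathcal S$, parents before children, by the following rules.

- The root is *visited*.
- A sum $\mathsf T$ *shows* $R_{\mathsf T}=A_{\mathsf T}$ if it is visited, and $R_{\mathsf T}=B_{\mathsf T}$ otherwise.
- All children of a visited product are visited, and so is the $R_{\mathsf T}$-th child of a visited sum $\mathsf T$. No other nodes are visited.

We say that states $z_{\mathsf T}$ for the proper sum ancestors of $\mathsf N$ *select* $\mathsf N$ if some path from the root to $\mathsf N$ leaves each sum $\mathsf T\neq\mathsf N$ on it through child number $z_{\mathsf T}$. Two properties are built into the rules:

**(a)** Whether a node is visited, and what it shows, depends only on the dice of its ancestors.

**(b)** A node is visited if and only if the states shown by its proper sum ancestors select it.

The following lemma identifies the augmented SPN with this experiment. Its expectation is a finite sum over the values of the dice.

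**Lemma 1.** *In every run, the scopes of the visited leaves partition $\mathbf X$. For all $\mathbf x\in\mathbf{val}(\mathbf X)$ and $\mathbf z\in\mathbf{val}(\mathbf Z)$,*

$$\mathcal S'(\mathbf x,\mathbf z)=\mathbb E\Big[\prod_{\mathsf T}\mathbb 1(R_{\mathsf T}=z_{\mathsf T})\prod_{\mathsf D\text{ visited}}\mathsf D(\mathbf x)\Big].\tag{2}$$

### 2.2 Conditional Independencies and the Meaning of the Weights

**Definition 4 ([1]).** For a sum $\mathsf S$, the RVs other than $Z_{\mathsf S}$ fall into three groups.

- The *parents* $\mathbf Z_p$ are the LVs of the proper sum ancestors of $\mathsf S$.
- The *children* $\mathbf Y_c$ are the RVs in $\mathbf{sc}(\mathsf S)$ and the LVs of the proper sum descendants of $\mathsf S$.
- The *non-descendants* $\mathbf Y_n$ are all remaining RVs in $\mathbf X\cup\mathbf Z$.

We can now state Theorem 1 of [1], with its partition of $\mathbf{val}(\mathbf Z_p)$ made explicit.

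**Theorem 1.** *Let $\mathcal S$ be an SPN, $\mathcal S'$ its augmentation and $\mathsf S$ any sum of $\mathcal S$. Let $\mathcal Z$ be the set of those $\mathbf z\in\mathbf{val}(\mathbf Z_p)$ which select $\mathsf S$, and let $\bar{\mathcal Z}=\mathbf{val}(\mathbf Z_p)\setminus\mathcal Z$. Then, for $k=1,\dots,K_{\mathsf S}$ and every $\mathbf y\in\mathbf{val}(\mathbf Y_n)$,*

$$\mathcal S'(Z_{\mathsf S}=k,\mathbf y,\mathbf z)=
\begin{cases}
w_{\mathsf S,k}\;\mathcal S'(\mathbf y,\mathbf z)&\text{if }\mathbf z\in\mathcal Z,\\[2pt]
\bar w_{\mathsf S,k}\;\mathcal S'(\mathbf y,\mathbf z)&\text{if }\mathbf z\in\bar{\mathcal Z}.
\end{cases}\tag{3}$$

Thus $Z_{\mathsf S}$ is independent of $\mathbf Y_n$ given $\mathbf Z_p$, and the two weight vectors make up its conditional probability table. In the proof, property (a) supplies the independence and property (b) supplies the partition.

Lemma 1 also gives the joint distribution in closed form, and it shows that augmentation preserves the distribution of $\mathbf X$ (cf. [1, Proposition 1] and [6]). Neither fact is needed for Theorem 1.

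**Corollary 1.** *For all $\mathbf x\in\mathbf{val}(\mathbf X)$ and $\mathbf z\in\mathbf{val}(\mathbf Z)$,*

$$\mathcal S'(\mathbf x,\mathbf z)=\prod_{\mathsf T\text{ selected}}w_{\mathsf T,z_{\mathsf T}}\prod_{\mathsf T\text{ not selected}}\bar w_{\mathsf T,z_{\mathsf T}}\prod_{\mathsf D\text{ selected}}\mathsf D(\mathbf x),\tag{4}$$

*where selection is by $\mathbf z$. Moreover, $\sum_{\mathbf z}\mathcal S'(\mathbf x,\mathbf z)=\mathcal S(\mathbf x)$.*

For univariate leaves, (4) has one factor per RV and is the factorization according to the BN described in [1].

## 3 Conclusion

We proved the conditional independence theorem for augmented SPNs by writing the network as an expectation over two dice per sum. The dichotomy between a sum and its twin, which required configured SPNs and a path argument in [1], becomes the fact that a node is either visited or not. The extraction of the weight, which required an induction over ancestors, becomes the product rule for independent RVs. The only induction left checks that the experiment obeys the recursion defining the augmented SPN.

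## Appendix A: Proofs

### A.1 Proof of Lemma 1

Fix $\mathbf x$ and $\mathbf z$. For a node $\mathsf N$, perform the run in the sub-SPN rooted at $\mathsf N$, with the same dice. Let $F_{\mathsf N}$ be the expression in brackets in (2) for this sub-SPN. It involves only the dice of the sums in $\Sigma(\mathsf N)$. We show by induction, children before parents, that the scopes of the visited leaves partition $\mathbf{sc}(\mathsf N)$ and that $\mathbb E[F_{\mathsf N}]=\mathsf N'$. For a leaf, both claims are immediate.

The run from a product $\mathsf P$ consists of $\mathsf P$ and the runs from its children, which share no descendants. The run from a sum $\mathsf T$ visits $\mathsf T$, continues as the run from child number $A_{\mathsf T}$, and visits nothing else. Hence the partition property passes to $\mathsf P$ by decomposability and to $\mathsf T$ by completeness. Furthermore, with $j=z_{\mathsf T}$,

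$$F_{\mathsf P}=\prod_{\mathsf C\in\mathbf{ch}(\mathsf P)}F_{\mathsf C},\qquad
F_{\mathsf T}=\mathbb 1(A_{\mathsf T}=j)\;F_{\mathsf C_{\mathsf T}^j}\prod_{\mathsf U\in\mathbf{skip}(\mathsf T,j)}\mathbb 1(B_{\mathsf U}=z_{\mathsf U}).$$

In each of these products, the factors involve disjoint sets of dice and are therefore independent. Taking expectations gives the recursion (1). ∎

### A.2 Proof of Theorem 1

The assignment $\mathbf e=(\mathbf y,\mathbf z)$ gives a state $e_{\mathsf T}$ to each sum $\mathsf T\notin\mathbf{desc}(\mathsf S)$, and a value to each RV in $\mathbf X\setminus\mathbf{sc}(\mathsf S)$.

Marginalize $\mathbf Y_c$ inside the expectation (2). The indicator of each proper sum descendant of $\mathsf S$ sums to $1$. Since the scopes of the visited leaves partition $\mathbf X$, each visited leaf $\mathsf D$ is integrated separately, over $\mathbf{sc}(\mathsf D)\cap\mathbf{sc}(\mathsf S)$. The result is a number $\mathsf D(\mathbf e)$, which equals $1$ if $\mathsf D\in\mathbf{desc}(\mathsf S)$. Therefore

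$$\mathcal S'(Z_{\mathsf S}=k,\mathbf e)=\mathbb E\big[\mathbb 1(R_{\mathsf S}=k)\,G\big],\qquad
G:=\prod_{\mathsf T\notin\mathbf{desc}(\mathsf S)}\mathbb 1(R_{\mathsf T}=e_{\mathsf T})\prod_{\substack{\mathsf D\notin\mathbf{desc}(\mathsf S)\\ \mathsf D\text{ visited}}}\mathsf D(\mathbf e).\tag{5}$$

No node occurring in $G$ has $\mathsf S$ as an ancestor. By (a), $G$ is independent of $(A_{\mathsf S},B_{\mathsf S})$.

Whenever $G\ne0$, the proper sum ancestors of $\mathsf S$ show $\mathbf z$. By (b), we may thus replace $R_{\mathsf S}$ in (5) by $A_{\mathsf S}$ if $\mathbf z\in\mathcal Z$, and by $B_{\mathsf S}$ if $\mathbf z\in\bar{\mathcal Z}$. So $\mathcal S'(Z_{\mathsf S}=k,\mathbf e)$ equals $w_{\mathsf S,k}\,\mathbb E[G]$ in the first case and $\bar w_{\mathsf S,k}\,\mathbb E[G]$ in the second. In both cases, summing over $k$ gives $\mathbb E[G]=\mathcal S'(\mathbf e)$, which proves (3). ∎

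### A.3 Proof of Corollary 1

Go through the sums, parents before children. If all earlier sums show their states in $\mathbf z$, then by (b) the next sum is visited exactly when $\mathbf z$ selects it. Hence all sums show $\mathbf z$ if and only if $A_{\mathsf T}=z_{\mathsf T}$ for the selected sums and $B_{\mathsf T}=z_{\mathsf T}$ for the others. On this event the visited leaves are the selected ones, so (2) becomes (4).

Let $L_{\mathsf N}$ be the product of $\mathsf D(\mathbf x)$ over the leaves visited in the run from $\mathsf N$. Summing (2) over $\mathbf z$ leaves $\mathbb E[L_{\mathrm{root}}]$. As in Section A.1, we have $L_{\mathsf P}=\prod_{\mathsf C\in\mathbf{ch}(\mathsf P)}L_{\mathsf C}$ and $L_{\mathsf T}=\sum_j\mathbb 1(A_{\mathsf T}=j)\,L_{\mathsf C_{\mathsf T}^j}$, with independent factors in each product. Thus $\mathbb E[L_{\mathsf N}]$ obeys the recursion of Definition 1, and $\mathbb E[L_{\mathrm{root}}]=\mathcal S(\mathbf x)$. ∎

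## References

[1] R. Peharz, R. Gens, F. Pernkopf, and P. Domingos, "On the latent variable interpretation in sum-product networks," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 39, no. 10, pp. 2030–2044, 2017. arXiv:1601.06180.

[2] H. Poon and P. Domingos, "Sum-product networks: A new deep architecture," in *Proc. UAI*, 2011, pp. 337–346.

[3] R. Peharz, S. Tschiatschek, F. Pernkopf, and P. Domingos, "On theoretical properties of sum-product networks," in *Proc. AISTATS*, 2015, pp. 744–752.

[4] H. Zhao, M. Melibari, and P. Poupart, "On the relationship between sum-product networks and Bayesian networks," in *Proc. ICML*, 2015, pp. 116–124.

[5] H. Zhao, P. Poupart, and G. Gordon, "A unified approach for learning the parameters of sum-product networks," in *Proc. NIPS*, 2016. arXiv:1601.00318.

[6] M. Trapp, R. Peharz, H. Ge, F. Pernkopf, and Z. Ghahramani, "Bayesian learning of sum-product networks," in *Proc. NeurIPS*, 2019. arXiv:1905.10884.

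[7] C. J. Butz, J. S. Oliveira, and R. Peharz, "Sum-product network decompilation," in *Proc. PGM*, 2020, pp. 53–64. arXiv:1912.10092.

[8] I. París, R. Sánchez-Cauce, and F. J. Díez, "Sum-product networks: A survey," arXiv:2004.01167, 2020.

[9] H. Zhang, B. Wang, M. Arenas, and G. Van den Broeck, "Restructuring tractable probabilistic circuits," in *Proc. AISTATS*, 2025. arXiv:2411.12256.

[10] J. Pearl, *Causality: Models, Reasoning, and Inference*, 2nd ed. Cambridge University Press, 2009.
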